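\documentclass[10pt]{article}
\usepackage[a4paper,left=32mm,right=32mm,top=32mm,bottom=32mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\tr}{{\mathsf T}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Asynchronous primal Schur method for positive definite problems under unbiased or bounded delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

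\begin{abstract}
\noindent The asynchronous primal Schur method of Gbikpi-Benissan and Magoul\`es is known to converge under a spectral radius condition which, for a diagonal splitting, forces the Schur complement to be an $\mathsf H$-matrix. We analyze the same iteration, with a diagonal splitting and local weights, on all symmetric positive definite problems with semidefinite subdomain matrices. A local condition that does not involve the delays is shown to give almost sure convergence for a class of schedules that we call unbiased. This class contains arbitrary constant link delays. It also contains independent, time-homogeneous random updates, latencies and message losses, with no moment assumption on the latencies. An explicit linear mean-square rate is obtained in both cases. For arbitrary schedules whose data are at most $T$ steps old, convergence holds under a damping determined by $T$ and the smallest weight. With weights $1/2$, the damping needed in the worst case is $2^T$, up to a factor $O(T^{5/2})$. Hence some restriction on the schedule is unavoidable.
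\end{abstract}

\section{Introduction}

Asynchronous iterations let each process of a parallel solver go on with whatever data it has received, which makes them attractive when communication is slow or unreliable. Their classical theory \cite{ChazMir1969,Baudet1978,BertTsit1989} rests on contraction in a weighted maximum norm. For linear systems, this is essentially a diagonal dominance requirement. Finite element problems, in contrast, come with an energy norm, and their matrices need not be diagonally dominant in any scaling.

In domain decomposition, asynchronous convergence has been studied for overlapping and optimized Schwarz methods (see, e.g., \cite{FromEtAl1997,MagEtAl2017}) and for substructuring (see \cite{MagVen2018,GBenMag2021}). Gbikpi-Benissan and Magoul\`es \cite{GBenMag2022} designed an asynchronous primal Schur method, of which a multisplitting version is given in \cite{GBenMag2023}. Their method solves the interface problem of $p$ nonoverlapping subdomains,
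\begin{equation}\label{eq:problem}
Sx=d,\qquad S:=\sum_{i=1}^pR_i^\tr S_iR_i,\qquad d:=\sum_{i=1}^pR_i^\tr d_i,
\end{equation}
by means of a splitting matrix $M$ and a partition of unity $W_1,\dots,W_p$. Their main theorem gives convergence for all admissible schedules (choices of updates and delays) if
\begin{equation}\label{eq:old}
\rho\Big(\sum_{i=1}^p\big|R_i^\tr W_iR_i-M^{-1}R_i^\tr S_iR_i\big|\Big)<1.
\end{equation}
In their implementation, $M$ is diagonal. Then \eqref{eq:old} can hold only if $S$ is an $\mathsf H$-matrix, however $M$ is scaled (Proposition~\ref{prop:H}). This excludes, on any mesh, a three-dimensional elastic body with sufficiently soft supports (Proposition~\ref{prop:elast}). Yet the method did converge in the elasticity experiments of \cite{GBenMag2022}.

We remove the $\mathsf H$-matrix restriction without changing the iteration. Let $S$ be symmetric positive definite (SPD), let the $S_i$ be positive semidefinite, and let $M$ and the $W_i$ be positive diagonal. Condition \eqref{eq:old} is replaced by
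\begin{equation}\label{eq:new}
2M_i-S_i\ \text{ is positive definite for every } i,\qquad M_i:=W_iR_iMR_i^\tr .
\end{equation}
For a finite element problem, \eqref{eq:new} is met by scaling the diagonal of the stiffness matrix by a factor that depends only on the element type. Our main result, Theorem~\ref{theo:main}, is that \eqref{eq:new} gives convergence for every \emph{unbiased} schedule. Roughly, a schedule is unbiased if fresh data keep arriving and the past never predicts that a new value will be read more often than its share. Constant link delays of any size qualify, and so do independent, time-homogeneous random updates, latencies and losses. In these cases the mean-square error decays linearly, at a rate that depends on the problem only through two spectral bounds and the smallest weight. Theorem~\ref{theo:bounded} treats every schedule whose data are at most $T$ steps old, at the price of a damping of $M^{-1}$ that is exponential in $T$. Theorem~\ref{theo:sharp} shows that this price is necessary, with the same base $2$ when the weights are $1/2$. The theorem of \cite{GBenMag2022} thus covers more schedules than ours on the problems to which it applies, but its conclusion cannot be extended to all SPD problems by any amount of damping.

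Several earlier works go beyond maximum norms for other iterations. Randomized Gauss--Seidel on SPD systems is analyzed in \cite{AvronEtAl2015} and, recently, for distributed memory in \cite{CarsonMa2026}. Global-local coupling is analyzed in \cite{ElKerimEtAl2022}. These results assume bounded delays and a relaxation parameter that depends on the bound. The methods of \cite{MishchenkoEtAl2018,WuEtAl2023} have delay-free parameters, but each worker reads a consistent copy of the whole vector from a master. Our use of convexity on an average of outdated values follows them. Independent message losses are treated for a relaxed ADMM in \cite{BastianelloEtAl2021}. The closest work to Theorem~\ref{theo:main} is the directed transmission method of Wei and Yang \cite{WeiYang2008}, a continuous-time scheme for SPD systems with exact Robin-type local solves and constant delays. The underlying principles are that a subdomain returns less energy than it receives \cite{Lions1990}, and that a constant delay creates no energy \cite{AndersonSpong1989}. We show that the explicit relaxation of \cite{GBenMag2022} already has this structure, cross points included, and that it survives random delays in the mean. The proof of Theorem~\ref{theo:bounded} adapts the agreement technique of Tsitsiklis, Bertsekas and Athans \cite{TsitEtAl1986}.

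Section~\ref{sec:prelim} fixes the notation and recalls the method. Section~\ref{sec:main} contains the convergence theorems and their practical cases. Section~\ref{sec:limits} examines the limits of the old and new conditions, and Section~\ref{sec:concl} concludes.

\section{Preliminary notions}\label{sec:prelim}

\subsection{Matrix analysis tools}

\begin{notation}
We write $\mathbb N=\{0,1,\dots\}$ and $t_+=\max(t,0)$. The spectral radius and the entry-wise absolute value of a matrix $\mathcal A$ are $\rho(\mathcal A)$ and $|\mathcal A|$. The signs $\le$ and $<$ compare entries. For symmetric matrices, $\mathcal A\preceq\mathcal B$ means that $\mathcal B-\mathcal A$ is positive semidefinite. If $\mathcal A\succeq0$, then $\|x\|_{\mathcal A}^2:=x^\tr\mathcal Ax$.
\end{notation}

\begin{definition}[$\mathsf H$-matrix]
The comparison matrix $\langle\mathcal A\rangle$ of a square matrix $\mathcal A=(a_{l,l'})$ has diagonal entries $|a_{l,l}|$ and off-diagonal entries $-|a_{l,l'}|$. We call $\mathcal A$ an $\mathsf H$-matrix if $\langle\mathcal A\rangle v>0$ for some vector $v>0$.
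\end{definition}

\begin{remark}
If $\mathcal A$ is a symmetric $\mathsf H$-matrix, then $\langle\mathcal A\rangle$ is positive definite, by Gershgorin's theorem applied to $\diag(v)^{-1}\langle\mathcal A\rangle\diag(v)$.
\end{remark}

\subsection{Domain decomposition framework}

Let $\Gamma$ be the set of interface unknowns, $\Gamma_i\ne\emptyset$ the part of it that belongs to subdomain $i$, and $R_i$ the restriction from $\Gamma$ to $\Gamma_i$. The matrices in \eqref{eq:problem} are the Schur complements
\[
S_i:=A^{(i)}_{\Gamma\Gamma}-A^{(i)}_{\Gamma I}\big(A^{(i)}_{II}\big)^{-1}A^{(i)}_{I\Gamma}
\]
of the subdomain matrices $A^{(i)}$ with respect to their interior unknowns. For $l\in\Gamma$, the set $J_l:=\{i:l\in\Gamma_i\}$ has at least two elements. We write $i\sim j$ if $\Gamma_i\cap\Gamma_j\neq\emptyset$, which includes the case $i=j$.

Throughout the paper, the splitting matrix and the weights are
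\[
M=\diag(m_l)_{l\in\Gamma},\qquad W_i=\diag(w_{i,l})_{l\in\Gamma_i},\qquad m_l>0,\quad w_{i,l}>0,\quad\sum_{i\in J_l}w_{i,l}=1 .
\]
Thus $M_i=\diag(m_lw_{i,l})_{l\in\Gamma_i}$ and $M=\sum_iR_i^\tr M_iR_i$. We set $\omega:=\min_{i,l}w_{i,l}$.

\subsection{Asynchronous iterations framework}

Process $i$ holds a vector $x_i^k$ on $\Gamma_i$. A \emph{schedule} specifies the set $P^{(k)}$ of processes that update at step $k\in\mathbb N$, and the indices $\tau^i_j(k)\in\{0,\dots,k\}$ of the data they read. Starting from arbitrary vectors $x_i^0$, the method of \cite{GBenMag2022} is
\begin{equation}\label{eq:method}
\begin{aligned}
y_i^k&:=W_ix_i^k+R_iM^{-1}R_i^\tr\big(d_i-S_ix_i^k\big),\\
x_i^{k+1}&=\begin{cases}\sum_{j\sim i}R_iR_j^\tr y_j^{\tau^i_j(k)},& i\in P^{(k)},\\ x_i^k,& i\notin P^{(k)}.\end{cases}
\end{aligned}
\end{equation}

\begin{theorem}[Gbikpi-Benissan and Magoul\`es (2022)]\label{theo:old}
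Under \eqref{eq:old}, the method \eqref{eq:method} converges for every schedule in which each process updates infinitely often and each $\tau^i_j(k)$ tends to infinity.
\end{theorem}
\begin{proof}
See \cite{GBenMag2022}, whose other convergence results are all deduced from this one.
\end{proof}

\begin{notation}
An integer $s$ is a \emph{date} of process $j$ if $s=0$ or $j\in P^{(s-1)}$. Replacing $\tau^i_j(k)$ by the last date of $j$ that does not exceed it leaves the iterates unchanged, so we always take $\tau^i_j(k)$ to be a date of $j$.
\end{notation}

From now on, each process reads its own current value, as in the algorithm implemented in \cite{GBenMag2022}. That is, $\tau^i_i(k)$ is the last date of $i$ not exceeding $k$.

Schedules may be random. In that case, a filtration $(\F_k)_{k\in\mathbb N}$ is given such that $P^{(k)}$ and the $\tau^i_j(k)$ are $\F_{k+1}$-measurable. The initial vectors are deterministic. Hence $x_i^k$ is $\F_k$-measurable and takes finitely many values.

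\section{Convergence for positive definite problems}\label{sec:main}

\subsection{Error scheme}

\begin{assumption}\label{ass:spd}
The matrices $S_i$ are symmetric, and there are $0<\lambda\le\sigma<2$ such that
\[
0\preceq S_i\preceq\sigma M_i\quad\forall i,\qquad \lambda M\preceq S .
\]
\end{assumption}

This is \eqref{eq:new} for an SPD problem. Singular $S_i$, which come from floating subdomains, are allowed. Multiplying $M$ by a damping factor divides $\sigma$ and $\lambda$ by that factor.

Let $x^*:=S^{-1}d$ and
\[
e_i^k:=x_i^k-R_ix^*,\qquad u_i^k:=(I-M_i^{-1}S_i)e_i^k .
\]
The vectors $R_ix^*$ form a fixed point of \eqref{eq:method}, and $R_iM^{-1}R_i^\tr=W_iM_i^{-1}$. Therefore
\begin{equation}\label{eq:error}
e_{i,l}^{k+1}=\sum_{j\in J_l}w_{j,l}\,u_{j,l}^{\tau^i_j(k)},\qquad i\in P^{(k)},\quad l\in\Gamma_i .
\end{equation}

\begin{notation}
For a family $z=(z_1,\dots,z_p)$ of vectors on $\Gamma_1,\dots,\Gamma_p$, its norm, energy and jump are given by
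\[
\|z\|^2:=\sum_i\|z_i\|_{M_i}^2,\qquad H(z):=\sum_i\|z_i\|_{S_i}^2,
\]
\[
[z]^2:=\frac12\sum_{l\in\Gamma}m_l\sum_{i,j\in J_l}w_{i,l}w_{j,l}(z_{i,l}-z_{j,l})^2 .
\]
\end{notation}

\begin{lemma}\label{lem:local}
Under Assumption~\ref{ass:spd}, let $e$ be any family and $u_i:=(I-M_i^{-1}S_i)e_i$. Then
\begin{gather}
\|e_i-u_i\|_{M_i}^2\le\sigma\|e_i\|_{S_i}^2,\qquad
\|u_i\|_{M_i}^2+(2-\sigma)\|e_i\|_{S_i}^2\le\|e_i\|_{M_i}^2,\label{eq:local}\\
\lambda\|e\|^2\le6H(e)+6[u]^2.\label{eq:poincare}
\end{gather}
\end{lemma}
\begin{proof}
The matrix $M_i^{-1}S_i$ has an $M_i$-orthonormal basis of eigenvectors, with eigenvalues $\mu\in[0,\sigma]$. The inequalities $\mu^2\le\sigma\mu$ and $(1-\mu)^2+(2-\sigma)\mu\le1$ give \eqref{eq:local}. Likewise, $\mu(1-\mu)^2\le\mu$ and $1\le(1-\mu)^2+2\mu$ give
\[
H(u)\le H(e),\qquad\|e\|^2\le\|u\|^2+2H(e).
\]
Let $\bar u:=\sum_iR_i^\tr W_iu_i$. The usual formulas for a variance, applied to each $l$, yield
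\[
\sum_i\|u_i-R_i\bar u\|_{M_i}^2=[u]^2,\qquad\|u\|^2=\|\bar u\|_M^2+[u]^2 .
\]
Hence $\lambda\|\bar u\|_M^2\le\sum_i\|R_i\bar u\|_{S_i}^2\le2H(u)+2\sigma[u]^2$. Altogether,
\[
\lambda\|e\|^2\le(2+2\lambda)H(e)+(2\sigma+\lambda)[u]^2,
\]
and \eqref{eq:poincare} follows from $\lambda\le\sigma<2$.
\end{proof}

\subsection{Convergence conditions}

\begin{notation}
For $i\sim j$, $s\in\mathbb N$ and $\gamma\ge1$, let
\[
N^i_j(s,\gamma):=\sum_{k\ge s}\gamma^{k+1-s}\,\mathbf 1\{i\in P^{(k)},\ \tau^i_j(k)=s\}.
\]
In particular, $N^i_j(s,1)$ counts the updates of $i$ that read the value of $j$ dated $s$.
\end{notation}

\begin{definition}[Unbiased schedule]\label{def:unbiased}
Let $T\ge1$ be an integer and $c\ge1$. A schedule is \emph{$(c,T)$-unbiased} if there are constants $c_1,\dots,c_p\in[1,c]$ such that the following holds for all $i\sim j$.
\begin{itemize}
\item[(U1)] $\E[N^i_j(s,1)\mid\F_s]\le c_j/c_i$ for all $s\ge1$, and $\E N^i_j(0,1)\le T$.
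\item[(U2)] If $i\ne j$ and $t\in\mathbb N$, then, with conditional probability at least $1/2$ given $\F_t$, there is a step $k\in\{t,\dots,t+T-1\}$ with $i\in P^{(k)}$ and $\tau^i_j(k)\ge t$.
\end{itemize}
It has \emph{light tails} if, moreover,
\begin{itemize}
\item[(U3)] $\E[N^i_j(s,2^{1/T})\mid\F_s]\le2c_j/c_i$ for all $s\ge1$, and $\E N^i_j(0,2^{1/T})\le2T$.
\end{itemize}
\end{definition}

\begin{remark}
One should think of $c_i$ as the mean duration of an iteration of process $i$. Over a long run, $i$ then reads each value of $j$ about $c_j/c_i$ times on average, whatever the delays are. Condition (U1) asks that the past never predict more than this. The definition requires neither stationarity nor a bound on the delays.
\end{remark}

The dissipation at step $k$ will be measured by
\[
Z^k:=\sum_{i\in P^{(k)}}\big(V_i^k+\|e_i^k\|_{S_i}^2\big),\qquad
V_i^k:=\sum_{l\in\Gamma_i}m_lw_{i,l}\sum_{j\in J_l}w_{j,l}\Big(u_{i,l}^k-u_{j,l}^{\tau^i_j(k)}\Big)^2 .
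\]
For $\gamma\ge1$ and $K\in\mathbb N$, we compare the two finite sums
\[
X_K:=\sum_{k=0}^K\gamma^k\,\E\|e^k\|^2,\qquad D_K:=\sum_{k=0}^{K-1}\gamma^{k+1}\,\E Z^k .
\]
We also set $\beta:=\min(\omega,2-\sigma)$.

\begin{lemma}\label{lem:balance}
Under Assumption~\ref{ass:spd}, let $\eta\ge0$ and $c_1,\dots,c_p\in[1,c]$ be such that
\begin{equation}\label{eq:usage}
\E[N^i_j(s,\gamma)\mid\F_s]\le(1+\eta)\frac{c_j}{c_i},\qquad\E N^i_j(0,\gamma)\le2T
\end{equation}
for all $i\sim j$ and $s\ge1$. Then $\beta D_K\le2cT\|e^0\|^2+\eta cX_K$.
\end{lemma}
\begin{proof}
For probabilities $w_j$, real numbers $a_j$ and any index $i$,
\[
\sum_jw_ja_j^2-\Big(\sum_jw_ja_j\Big)^2=\frac12\sum_{j,j'}w_jw_{j'}(a_j-a_{j'})^2\ge w_i\sum_jw_j(a_i-a_j)^2 .
\]
We apply this to \eqref{eq:error}. Since $e_i^{\tau^i_i(k)}=e_i^k$, we get, for $i\in P^{(k)}$,
\begin{multline*}
\|e_i^{k+1}\|_{M_i}^2+\beta\big(V_i^k+\|e_i^k\|_{S_i}^2\big)\\
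\le\sum_{l\in\Gamma_i}\sum_{j\in J_l}m_lw_{i,l}w_{j,l}\Big(u_{j,l}^{\tau^i_j(k)}\Big)^2+(2-\sigma)\big\|e_i^{\tau^i_i(k)}\big\|_{S_i}^2 .
\end{multline*}
Multiply by $c_i\gamma^{k+1}$ and sum over $k<K$ and $i\in P^{(k)}$. The expectation of the left-hand side is at least $X'_K+\beta D_K$, where
\[
X'_K:=\E\sum_j\sum_{s=1}^K\mathbf 1\{s\text{ is a date of }j\}\,c_j\gamma^s\|e_j^s\|_{M_j}^2\le cX_K .
\]
On the right-hand side, we group the terms according to the value being read. The value of process $j$ with date $s<K$ contributes at most
\[
\gamma^s\sum_{l\in\Gamma_j}m_lw_{j,l}(u_{j,l}^s)^2\sum_{i\in J_l}w_{i,l}\,c_iN^i_j(s,\gamma)+\gamma^s(2-\sigma)\|e_j^s\|_{S_j}^2\,c_jN^j_j(s,\gamma).
\]
The vector $e_j^s$ and the event that $s$ is a date of $j$ are $\F_s$-measurable. By \eqref{eq:usage}, $\sum_iw_{i,l}=1$ and \eqref{eq:local}, the conditional expectation of this contribution is at most $(1+\eta)c_j\gamma^s\|e_j^s\|_{M_j}^2$ when $s\ge1$. For $s=0$, its expectation is at most $2cT\|e_j^0\|_{M_j}^2$. Consequently,
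\[
X'_K+\beta D_K\le2cT\|e^0\|^2+(1+\eta)X'_K,
\]
which gives the claim.
\end{proof}

The dissipation compares values with different dates, and it does not see the kernels of the $S_i$. The next lemma shows that it nevertheless controls the error.

\begin{lemma}\label{lem:observe}
Under Assumption~\ref{ass:spd} and (U2), if $\gamma^T\le2$, then
\[
X_K\le4T\|e^0\|^2+\frac{728\,T^2}{\lambda}D_K .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:error} and convexity, $\|e_i^{k+1}-u_i^k\|_{M_i}^2\le V_i^k$ for $i\in P^{(k)}$. With \eqref{eq:local}, this gives
\begin{equation}\label{eq:increment}
\|u^{k+1}-u^k\|^2\le\|e^{k+1}-e^k\|^2\le4Z^k .
\end{equation}
Fix $t$, let $\sum'$ denote summation over $k=t,\dots,t+T-1$, and put $Y_t:=\E[\sum'Z^k\mid\F_t]$. We use the following fact. If $\xi\ge0$ is $\F_t$-measurable, $\xi'\ge0$, and $\xi\le\xi'$ on an event of conditional probability at least $1/2$, then $\xi\le2\E[\xi'\mid\F_t]$.

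Each process $i$ has a neighbor $j\ne i$. So, by (U2), it updates during these $T$ steps with conditional probability at least $1/2$. At its first such update $k$, we have $e_i^k=e_i^t$. Applying the fact to each $i$ and summing, we obtain $H(e^t)\le2Y_t$.

Next, let $i\ne j$ belong to $J_l$. On the event of (U2), with $s=\tau^i_j(k)\in[t,k]$,
\[
u_{i,l}^t-u_{j,l}^t=(u_{i,l}^t-u_{i,l}^k)+(u_{i,l}^k-u_{j,l}^s)+(u_{j,l}^s-u_{j,l}^t).
\]
On that event, $(u_{i,l}^t-u_{j,l}^t)^2$ is therefore at most
\[
3T{\sum}'\Big((u_{i,l}^{k+1}-u_{i,l}^k)^2+(u_{j,l}^{k+1}-u_{j,l}^k)^2\Big)+3{\sum}'\mathbf 1\{i\in P^{(k)}\}\Big(u_{i,l}^k-u_{j,l}^{\tau^i_j(k)}\Big)^2 .
\]
Apply the fact to each triple $(l,i,j)$, multiply by $\frac12m_lw_{i,l}w_{j,l}$ and sum. By \eqref{eq:increment},
\[
[u^t]^2\le6T\,\E\Big[{\sum}'\|u^{k+1}-u^k\|^2\Bigm|\F_t\Big]+3Y_t\le(24T+3)Y_t .
\]
Now \eqref{eq:poincare} gives $\lambda\|e^t\|^2\le174\,TY_t$.

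By \eqref{eq:increment}, $\|e^n\|^2\le2\|e^t\|^2+8T\sum_{k=t}^{n-1}Z^k$ whenever $t\le n\le t+T$. Take $t=(n-T)_+$, and use the previous bound if $n\ge T$. As $\lambda<2$, we find
\[
\E\|e^n\|^2\le2\|e^0\|^2\,\mathbf 1\{n<T\}+\frac{364\,T}{\lambda}\sum_{k=(n-T)_+}^{n-1}\E Z^k .
\]
It remains to multiply by $\gamma^n$ and sum over $n\le K$, using $\sum_{n=0}^{T-1}\gamma^n\le2T$.
\end{proof}

\begin{theorem}\label{theo:main}
Under Assumption~\ref{ass:spd}, let the schedule be $(c,T)$-unbiased, and set
\[
\Theta:=\frac{1500\,c\,T^3}{\lambda\min(\omega,2-\sigma)} .
\]
Then the method \eqref{eq:method} satisfies $\sum_{k\ge0}\E\|e^k\|^2\le2\Theta\|e^0\|^2$. In particular, $x_i^k\to R_ix^*$ almost surely and in mean square. If the schedule has light tails, then
\begin{equation}\label{eq:rate}
\sum_{k\ge0}2^{k/\Theta}\,\E\|e^k\|^2\le2\Theta\|e^0\|^2 .
\end{equation}
\end{theorem}
\begin{proof}
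For the first statement, take $\eta=0$ and $\gamma=1$. Then \eqref{eq:usage} follows from (U1).

For the second one, take $\eta=T/\Theta$ and $\gamma=2^{\eta/T}=2^{1/\Theta}$. Here $\eta\le1$, because $\beta\lambda\le(2-\sigma)\sigma\le1$. By convexity, $\gamma^n\le(1-\eta)+\eta2^{n/T}$ for all $n$, so
\[
N^i_j(s,\gamma)\le(1-\eta)N^i_j(s,1)+\eta N^i_j(s,2^{1/T}).
\]
Thus \eqref{eq:usage} follows from (U1) and (U3).

In both cases, Lemmas~\ref{lem:balance} and~\ref{lem:observe} give
\[
X_K\le\Big(4T+\frac{1456\,cT^3}{\beta\lambda}\Big)\|e^0\|^2+\frac{728\,cT^2\eta}{\beta\lambda}X_K\le\Theta\|e^0\|^2+\frac12X_K .
\]
Since $X_K$ is finite, $X_K\le2\Theta\|e^0\|^2$, and we let $K\to\infty$. Finally, the series $\sum_k\|e^k\|^2$ has finite expectation, so its terms tend to zero almost surely.
\end{proof}

\subsection{Some practical convergence cases}

We first check Assumption~\ref{ass:spd} without forming any Schur complement. The splitting and the weights are those proposed in \cite{GBenMag2022}.

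\begin{corollary}\label{cor:fem}
Let each $A^{(i)}$ have a positive diagonal and be a sum of positive semidefinite element matrices, each involving at most $n_e$ unknowns. Let the assembled matrix $A$ be SPD. Choose $M=\alpha\diag A_{\Gamma\Gamma}$, and the weights for which $M_i=\alpha\diag A^{(i)}_{\Gamma\Gamma}$. If $\alpha>n_e/2$, then Assumption~\ref{ass:spd} holds with $\sigma=n_e/\alpha$, and the method converges almost surely for every unbiased schedule.
\end{corollary}
\begin{proof}
A positive semidefinite matrix $\mathcal A=(a_{l,l'})$ of order at most $n_e$ satisfies
\[
x^\tr\mathcal Ax\le\Big(\sum_l\sqrt{a_{l,l}}\,|x_l|\Big)^2\le n_e\sum_la_{l,l}x_l^2 .
\]
Summing over the elements gives $0\preceq S_i\preceq A^{(i)}_{\Gamma\Gamma}\preceq n_e\diag A^{(i)}_{\Gamma\Gamma}$. The matrix $S$ is SPD, being a Schur complement of $A$. Theorem~\ref{theo:main} applies.
\end{proof}

For P1 tetrahedra, $\alpha>2$ thus suffices for scalar diffusion and $\alpha>6$ for linear elasticity, whatever the mesh, the coefficients and the decomposition. We now turn to the schedules.

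\begin{corollary}\label{cor:constant}
Let process $i$ update when $k+1$ is a multiple of an integer $c_i\in[1,c]$. At such a step, let it read from each neighbor $j\ne i$ the value with index $(k-B_{ij}-U_{ij}^k)_+$. Here $B_{ij}\in\{0,\dots,B\}$ is fixed, and the $U_{ij}^k$ are independent and uniform on $\{0,\dots,c_i-1\}$. Under Assumption~\ref{ass:spd}, the estimate \eqref{eq:rate} holds with $T=B+3\max_ic_i$. In particular, with $c=1$, it holds for arbitrary constant delays $\tau^i_j(k)=(k-B_{ij})_+$.
\end{corollary}
\begin{proof}
Let $\F_k$ be generated by the draws made before step $k$, and let $j\neq i$. An index $n\ge1$ can be selected by exactly one update of $i$. This update occurs at a step $k\ge n$ and selects $n$ with probability $1/c_i$. A date $s\ge1$ of $j$ corresponds to the $c_j$ indices $s,\dots,s+c_j-1$, so $\E[N^i_j(s,1)\mid\F_s]=c_j/c_i$. Each process reads each of its own values once. Every read satisfies $k+1-\tau^i_j(k)\le T$, which gives the rest of (U1), and (U3).

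Finally, $j$ has a date $s\in[t,t+c_j)$, and $i$ updates at a step $k$ with $c_i-1\le k-s-B_{ij}\le2c_i-2$. Then $\tau^i_j(k)\ge s\ge t$ and $k<t+T$, which gives (U2).
\end{proof}

\begin{remark}
Constant delays can be enforced on any reliable network by numbering the messages and letting $k$ count local iterations. A process then waits only when it is more than $B_{ij}$ iterations ahead of the data received from $j$.
\end{remark}

\begin{corollary}\label{cor:random}
At each step, let process $i$ update with probability $\nu_i\ge\nu>0$. Let the value of $j$ dated $s\ge1$ reach a neighbor $i\ne j$ at step $s+L_{ij}^s$, where $L_{ij}^s\in\mathbb N\cup\{\infty\}$ and $\infty$ stands for a lost message. Let $\tau^i_j(k)$ be the latest date received by step $k$, or $0$ if there is none. Suppose that all activations and latencies are independent, that the law of $L_{ij}^s$ does not depend on $s$, and that
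\[
\mathbb P(L_{ij}^s\le B)\ge q>0
\]
for some $B\in\mathbb N$ and all links. Under Assumption~\ref{ass:spd}, the estimate \eqref{eq:rate} holds with
\[
c=1/\nu,\qquad T=4\big(B+\lceil1/(\nu q)\rceil\big).
\]
\end{corollary}
\begin{proof}
Set $c_i:=1/\nu_i$, $L_{ii}^s:=0$ and $r:=\nu q$. Let $\F_k$ be generated by the activations at steps before $k$ and by the $L_{ij}^s$ with $s<k$. Fix $i\sim j$ and put
\[
F(a):=\mathbb P(L_{ij}^s\le a),\qquad\Pi(a):=\prod_{b=0}^{a-1}\big(1-\nu_jF(b)\big)\le(1-r)^{(a-B)_+}.
\]
A date $s\ge1$ is read at step $s+a$ exactly when $i$ updates at that step, $L_{ij}^s\le a$, and no value dated $s+1,\dots,s+a$ has arrived. These three events are independent of each other and of $\F_s$, also when $i=j$. The conditional probability of the read is thus
\[
\nu_iF(a)\Pi(a)=\frac{c_j}{c_i}\big(\Pi(a)-\Pi(a+1)\big).
\]
Similarly, date $0$ is read at step $a$ with probability $\nu_i\Pi(a)$. Let $Y\ge1$ be an integer random variable with $\mathbb P(Y>a)=\Pi(a)$. We have shown that
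\[
\E[N^i_j(s,\gamma)\mid\F_s]\le\frac{c_j}{c_i}\,\E\gamma^Y,\qquad\E N^i_j(0,\gamma)\le\E\sum_{n=1}^Y\gamma^n .
\]
The variable $Y$ is stochastically dominated by $B$ plus a geometric variable of mean $1/r$. So $\E Y\le T$, which gives (U1). For $\gamma=2^{1/T}$, we have $1/(2T)\le1-\gamma^{-1}\le1/T\le r/4$. Hence
\[
\E\gamma^Y\le\frac{\gamma^Br}{r-(1-\gamma^{-1})}\le2^{1/4}\cdot\frac43\le2,\qquad
\E\sum_{n=1}^Y\gamma^n=\frac{\E\gamma^Y-1}{1-\gamma^{-1}}\le2T,
\]
which gives (U3).

For (U2), let $h:=2\lceil1/r\rceil$ and condition on $\F_t$. Except with probability at most $(1-r)^h\le\exp(-2)$, process $j$ has a date in $(t,t+h]$ whose latency is at most $B$. Except with probability at most $\exp(-2)$, process $i$ updates at a step in $[t+h+B,t+2h+B)$. Since $2h+B\le T$ and $1-2\exp(-2)>1/2$, (U2) holds.
\end{proof}

\subsection{Arbitrary bounded delays}

Losses that are correlated in time, for instance, can violate (U1). We now drop that condition and bound the age of the data instead.

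\begin{definition}[$T$-bounded schedule]
A deterministic schedule is \emph{$T$-bounded} if each process updates infinitely often and $k+1-\tau^i_j(k)\le T$ for all $k$, $i\in P^{(k)}$ and $j\sim i$.
\end{definition}

Taking $j=i$ shows that consecutive dates of a process differ by at most $T$.

\begin{notation}
Fix a $T$-bounded schedule and $l\in\Gamma$. A \emph{node} is a pair $a=(i,s)$, where $i\in J_l$ and $s$ is a date of $i$. We write $t(a):=s$. For $s\ge1$, the predecessors of $a$ are $a^j:=(j,\tau^i_j(s-1))$, $j\in J_l$. A real function $h$ on the nodes is \emph{harmonic beyond} $t\in\mathbb N$ if
\[
h(a)=\sum_{j\in J_l}w_{j,l}h(a^j)\qquad\text{whenever }t(a)>t.
\]
\end{notation}

\begin{lemma}\label{lem:agree}
Let $\delta:=\omega^{T+1}$. Let $h$ be harmonic beyond $t$, with $|h(a)|\le F$ for $t(a)\le t$. Then $h(a)$ has a limit $h(\infty)$ as $t(a)\to\infty$, and
\[
|h(a)-h(\infty)|\le2F(1-\delta)^{\lfloor(n-t)/(2T)\rfloor}\qquad\text{if }n\ge t\text{ and }t(a)>n-T .
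\]
\end{lemma}
\begin{proof}
For $n\ge t$, let $\mathcal I_n$ be the smallest interval containing the values of $h$ at dates in $(n-T,n]$. By induction on the date, it contains all later values. So the $\mathcal I_n$ are nested, and it suffices to show that their lengths satisfy $|\mathcal I_{n+2T}|\le(1-\delta)|\mathcal I_n|$. We may assume $\mathcal I_n=[0,1]$.

Let $a=(i,s)$ and $b=(j,s')$ with $n+T<s'\le s\le n+2T$. The nodes $a^j$ and $b$ both belong to process $j$. Their dates exceed $n$ and differ by at most $T$. Let $o$ be the earlier of the two. It is reached from the later one by taking the predecessor in process $j$ at most $T$ times. As $h\ge0$ at all dates above $n-T$, each move to a predecessor loses at most a factor $\omega$. Hence $h(a),h(b)\ge\delta h(o)$. The same holds for $1-h$. So $h(a)$ and $h(b)$ lie in $[\delta h(o),\,1-\delta+\delta h(o)]$, an interval of length $1-\delta$.
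\end{proof}

\begin{theorem}\label{theo:bounded}
Under Assumption~\ref{ass:spd}, the method \eqref{eq:method} converges for every $T$-bounded schedule if
\[
\sigma\le\frac{\omega^{T+1}}{100\,T^{5/2}} .
\]
\end{theorem}
\begin{proof}
We first construct a global vector $z^n$ that the local errors follow. Fix $l$. For $a=(i,s)$, write $e(a):=e_{i,l}^s$ and
\[
f(a):=\sum_{j\in J_l}w_{j,l}\Big(M_j^{-1}S_je_j^{\tau^i_j(s-1)}\Big)_l\quad\text{if }s\ge1,\qquad f(a):=-e_{i,l}^0\quad\text{if }s=0 .
\]
Then \eqref{eq:error} reads $e(a)=\sum_jw_{j,l}e(a^j)-f(a)$. Consider the random walk that moves from $a$ to $a^j$ with probability $w_{j,l}$ and stops at date $0$. Let $h_b(a)$ be the probability that it visits $b$ when started at $a$. By induction on the date,
\[
e(a)=-\sum_bh_b(a)f(b).
\]
The function $h_b$ is harmonic beyond $t(b)$. Define vectors on $\Gamma$ by
\[
z_l^n:=-\sum_{t(b)\le n}h_b(\infty)f(b),\qquad\pi_l^n:=\sum_{t(b)=n+1}h_b(\infty),\qquad F_l^n:=\max_{t(b)=n}|f(b)|,
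\]
an empty maximum being zero. Each move of the walk lowers the date by at least $1$ and at most $T$. Therefore
\begin{equation}\label{eq:pi}
0\le\pi_l^n\le1,\qquad\sum_{k=n}^{n+T-1}\pi_l^k\ge1 .
\end{equation}
Lemma~\ref{lem:agree}, applied to $\sum_{t(b)=s}f(b)h_b$ for each $s\le n$, gives
\begin{equation}\label{eq:track}
|e(a)-z_l^n|\le r_l^n:=2\sum_{s=0}^n(1-\delta)^{\lfloor(n-s)/(2T)\rfloor}F_l^s\qquad\text{if }n-T<t(a)\le n .
\end{equation}

Next, we compare $f$ with $G^n:=M^{-1}Sz^n$, whose entries are $G_l^n=\sum_{j\in J_l}w_{j,l}(M_j^{-1}S_jR_jz^n)_l$. Let $\varepsilon_l^n:=\max_{t(b)=n+1}|f(b)-G_l^n|$. By convexity,
\[
(\varepsilon_l^n)^2\le\sum_{j\in J_l}w_{j,l}\sum_s\big(M_j^{-1}S_j(e_j^s-R_jz^n)\big)_l^2,
\]
where $s$ runs over the dates of $j$ in $(n-T,n]$. Multiplying by $m_l$, summing over $l$ and using \eqref{eq:track}, we get $\|\varepsilon^n\|_M^2\le T\sigma^2\|r^n\|_M^2$.

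Let $K$ be a multiple of $T$. For a sequence $v$, write $\tn v^2:=\sum_{n<K}\|v^n\|_M^2$, and put $X:=\tn G+\|F^0\|_M$. Young's convolution inequality gives $\tn r\le(4T/\delta)\tn F$. Also, $F^{n+1}\le|G^n|+\varepsilon^n$. Hence
\[
\tn\varepsilon\le\frac{4\sigma T^{3/2}}{\delta}\big(X+\tn\varepsilon\big)\le\frac{X+\tn\varepsilon}{25T},\qquad\text{so}\qquad\tn\varepsilon\le\frac X{24T}.
\]

We can now estimate the energy of $z^n$. The increment $\Delta^n:=z^{n+1}-z^n$ satisfies $|\Delta_l^n+\pi_l^nG_l^n|\le\varepsilon_l^n$, so $\tn\Delta\le2X$. Since $S\preceq\sigma M$,
\[
\|z^{n+1}\|_S^2-\|z^n\|_S^2\le2(G^n)^\tr M\Delta^n+\sigma\|\Delta^n\|_M^2 .
\]
Summing over $n<K$, with $\Sigma:=\sum_{n<K}\sum_lm_l\pi_l^n(G_l^n)^2$, we obtain
\[
2\Sigma\le\|z^0\|_S^2+\frac{X^2}{12T}+4\sigma X^2 .
\]
Cut $\{0,\dots,K-1\}$ into blocks of $T$ consecutive steps. Within a block, compare $G_l^n$ with the value $G_l^k$ of least modulus. By \eqref{eq:pi},
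\[
(G_l^n)^2\le2\sum_k\pi_l^k(G_l^k)^2+2T\sum_k(G_l^{k+1}-G_l^k)^2,
\]
where $k$ runs over the block of $n$. As $\|G^{k+1}-G^k\|_M\le\sigma\|\Delta^k\|_M$ and $T\sigma\le1/100$, it follows that
\[
\tn G^2\le2T\Sigma+2T^2\sigma^2\tn\Delta^2\le T\|z^0\|_S^2+\Big(\frac1{12}+4T\sigma+8T^2\sigma^2\Big)X^2\le T\|z^0\|_S^2+\frac{X^2}4 .
\]
Thus $\tn G^2\le2T\|z^0\|_S^2+\|F^0\|_M^2$, uniformly in $K$. The sequences $G$, $\varepsilon$, $F$ and $r$ are therefore square summable. So $z^n=S^{-1}MG^n\to0$ and $r^n\to0$. At step $n$, the current value of each process has its date in $(n-T,n]$, and \eqref{eq:track} gives $e^n\to0$.
\end{proof}

\section{Limits of the convergence conditions}\label{sec:limits}

\subsection{The spectral radius condition}

\begin{proposition}\label{prop:H}
If \eqref{eq:old} holds for some positive diagonal $M$ and some weights, then $S=(s_{l,l'})$ is an $\mathsf H$-matrix.
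\end{proposition}
\begin{proof}
Let $\mathcal Q\ge0$ be the matrix in \eqref{eq:old}, and $v:=(I-\mathcal Q)^{-1}(1,\dots,1)^\tr>0$. Then $|I-M^{-1}S|v\le\mathcal Qv<v$. Row $l$, multiplied by $m_l$, gives
\[
\sum_{l'\ne l}|s_{l,l'}|v_{l'}<\big(m_l-|m_l-s_{l,l}|\big)v_l\le|s_{l,l}|v_l .\qedhere
\]
\end{proof}

The following problems are thus covered by Corollary~\ref{cor:fem}, but not by Theorem~\ref{theo:old} with any diagonal splitting.

\begin{proposition}\label{prop:elast}
Let $A_0$ be a nodal finite element stiffness matrix of a free three-dimensional elastic body, whose kernel consists of the rigid motions. Let $A_1\succeq0$ be the finite element matrix of an elastic support, with $A_0+A_1$ SPD. Suppose that $\Gamma$ contains all displacement components at three noncollinear mesh points. Then, for all sufficiently small $\epsilon>0$, the Schur complement $S(\epsilon)$ of $A_0+\epsilon A_1$ on $\Gamma$ is not an $\mathsf H$-matrix.
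\end{proposition}
\begin{proof}
No nonzero rigid motion vanishes on $\Gamma$. So the interior block of $A_0$ is invertible, $S(\epsilon)\to S(0)$, and $\ker S(0)$ is the six-dimensional space of traces of rigid motions.

If the claim fails, then $\langle S(0)\rangle\succeq0$ by passing to the limit. For $x\in\ker S(0)$, we have $|x|^\tr\langle S(0)\rangle|x|\le x^\tr S(0)x=0$, so $\langle S(0)\rangle|x|=0$. Hence, if $x$ vanishes at one index, it vanishes on the whole irreducible diagonal block of $S(0)$ containing that index. Each block therefore has a kernel of dimension at most one. It follows that the nonzero functionals $x\mapsto x_l$ on $\ker S(0)$ fall into at most six classes of proportional ones.

The component of the rigid motion $\xi\mapsto a+b\times\xi$ along a coordinate vector $\mathbf n$ is $a\cdot\mathbf n+b\cdot(\xi\times\mathbf n)$. Two such functionals, at points $\xi$ and $\xi'$, are proportional only if they have the same $\mathbf n$ and $\xi-\xi'$ is parallel to $\mathbf n$. A nondegenerate triangle has at most two sides parallel to coordinate axes. The three given points thus provide at least $9-2=7$ classes, a contradiction.
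\end{proof}

\subsection{Damping}

Consider four subdomains with $\Gamma=\Gamma_4=\{1,2,3\}$ and $\Gamma_l=\{l\}$ for $l=1,2,3$. Let all weights be $1/2$, and
\begin{equation}\label{eq:star}
S_1=S_2=S_3=0,\qquad S_4=S=\begin{bmatrix}6&5&3\\5&6&5\\3&5&6\end{bmatrix},\qquad M=\alpha\diag S .
\end{equation}
The leading minors of $S$ are $6$, $11$ and $12$, and its row sums are at most $16$. So Assumption~\ref{ass:spd} holds with $\sigma=16/(3\alpha)$ for all $\alpha>8/3$.

\begin{theorem}\label{theo:sharp}
There is a constant $\alpha_0$ such that the following holds for \eqref{eq:star} and every integer $T\ge1$.
\begin{itemize}
\item[(i)] If $\alpha\ge1100\,T^{5/2}2^T$, the method converges for every $T$-bounded schedule.
\item[(ii)] If $\alpha_0\le\alpha\le2^T/\alpha_0$, the iterates are unbounded for some initial vectors and some $T$-bounded schedule. In this schedule, all processes update at every step and all $\tau^i_j$ are nondecreasing.
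\end{itemize}
\end{theorem}
\begin{proof}
Part (i) is Theorem~\ref{theo:bounded} with $\omega=1/2$. For (ii), put
\[
T':=T-2,\qquad\epsilon:=\frac1{3\alpha},\qquad\theta:=2^{-T'},\qquad Q:=I-\epsilon S .
\]
Taking $\alpha_0$ large makes both $\epsilon$ and $\theta/\epsilon=12\alpha2^{-T}$ as small as we wish. In particular, $T'\ge3$ and $0\preceq Q\preceq I$. All constants in $O(\cdot)$ below are absolute.

Let $(s_1,s_2,s_3):=(0,0,2)$. Between processes $4$ and $l$, in both directions, only the values dated $nT'+s_l$, $n\in\mathbb N$, are delivered. The latency is $2$ from process $2$ to process $4$, and $0$ otherwise. Each process reads the latest value delivered, or the initial one if there is none. This schedule is $T$-bounded.

Write $u^k:=u_4^k$ and $v^k:=(e_1^k,e_2^k,e_3^k)^\tr$. If $\hat u^k$ and $\hat v^k$ collect the entries read at step $k$, then \eqref{eq:error} becomes
\[
u^{k+1}=\tfrac12Q(u^k+\hat v^k),\qquad v^{k+1}=\tfrac12(v^k+\hat u^k).
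\]
Let $a_{n,l}:=u_l^{nT'+s_l}$ and $b_{n,l}:=v_l^{nT'+s_l}$ be the values delivered in round $n$. The state $\xi_n:=(a_n,b_n,u^{nT'+2},v^{nT'+2})\in\mathbb R^{12}$ satisfies $\xi_{n+1}=\mathcal P\xi_n$ for a fixed matrix $\mathcal P$, which we now expand.

During the $T'-2$ steps $nT'+2,\dots,(n+1)T'-1$, the values read are $a_n$ and $b_n$. Therefore
\[
u^{(n+1)T'}=Cb_n+O(\theta)\xi_n,\qquad v^{(n+1)T'}=a_n+O(\theta)\xi_n,
\]
where $C:=Q(2I-Q)^{-1}=I-2\epsilon S+O(\epsilon^2)$. During the next two steps, process $3$ still reads $a_{n,3}$. Process $4$ reads $b_n$ with its first entry replaced by $b_{n+1,1}$. This replacement changes the third entry of $u^{(n+1)T'+2}$ by $b_{n+1,1}-b_{n,1}$ times
\[
\big(Q/2+Q^2/4\big)_{3,1}=-3\epsilon+O(\epsilon^2).
\]
Let $E$ be the $3\times3$ matrix whose only nonzero entry is a $1$ in position $(3,1)$. We obtain
\begin{align*}
a_{n+1}&=(I-2\epsilon S)b_n-3\epsilon E(a_n-b_n)+O(\epsilon^2+\theta)\xi_n,\\
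b_{n+1}&=a_n+O(\theta)\xi_n .
\end{align*}
Moreover, $\mathcal P=O(1)$, and its last six columns are $O(\theta)$.

Let $\zeta\in[-2,-1]$. In $\zeta I-\mathcal P$, eliminate the last six unknowns and then the three unknowns $b_n$. Both pivot blocks have the form $\zeta I+O(\theta)$. The remaining block is $\zeta^{-1}\mathcal K(\zeta)$, with
\[
\mathcal K(\zeta)=(\zeta^2-1)I+2\epsilon S+3\epsilon(\zeta-1)E+O(\epsilon^2+\theta).
\]
So $\det(\zeta I-\mathcal P)$ has the sign of $\zeta^6\det\mathcal K(\zeta)$. Now $\mathcal K(-2)=3I+O(\epsilon+\theta)$ has a positive determinant. On the other hand,
\[
\mathcal K(-1)=2\epsilon\big(S-3E+O(\epsilon+\theta/\epsilon)\big),\qquad\det(S-3E)=\det\begin{bmatrix}6&5&3\\5&6&5\\0&5&6\end{bmatrix}=-9 .
\]
Hence, for $\alpha_0$ large, $\mathcal P$ has an eigenvalue $\zeta\in(-2,-1)$.

It remains to excite this mode. Let $\psi$ be a unit left eigenvector for $\zeta$. Its last six entries are $O(\theta)$, because the last six columns of $\mathcal P$ are. We have $\xi_0=\mathcal Je^0$ with a $12\times6$ matrix $\mathcal J$ that depends only on $\epsilon$, and continuously. At $\epsilon=0$, its first six rows act as the identity on the two copies of unknowns $1$ and $2$, and as $\frac14\left[\begin{smallmatrix}1&3\\3&1\end{smallmatrix}\right]$ on the two copies of unknown $3$. They thus form an invertible matrix. So $\psi\mathcal J\ne0$ for $\alpha_0$ large. If $\psi\mathcal Je^0\ne0$, then $|\psi\xi_n|=|\zeta|^n|\psi\xi_0|\to\infty$.
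\end{proof}

\begin{remark}
For every $\alpha\ge\alpha_0$, part (ii) applies once $T$ is large. So no bound on $\sigma$, however small, gives the conclusion of Theorem~\ref{theo:old} for all SPD problems. The divergence is caused by the pattern of the losses. If the latencies are kept and each message is delivered independently with the same frequency $1/T'$, then Corollary~\ref{cor:random} gives convergence for every $\alpha>8/3$.
\end{remark}

\subsection{Convergence rate}

The factor $1/\lambda$ in $\Theta$ is already present in the synchronous iteration, whose matrix $I-M^{-1}S$ has the eigenvalue $1-\lambda_{\min}(M^{-1}S)$. The exponent of $T$ cannot be lowered either.

\begin{proposition}\label{prop:cubic}
There is a fixed problem satisfying Assumption~\ref{ass:spd}, and a constant $C$, with the following property. If all processes update at every step and all links have the same sufficiently large constant delay $B$, then some initial vectors give
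\[
\limsup_{k\to\infty}\|e^k\|^{1/k}\ge\exp(-C/B^3).
\]
\end{proposition}
\begin{proof}
Take $\Gamma=\mathbb Z/3\mathbb Z$, $\Gamma_i=\{i,i+1\}$, $S_i=\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$, $M=4I$ and weights $1/2$. Then $\sigma=1$ and $\lambda=1/4$. If $e_i^0=(1,-1)^\tr$ for all $i$, then $e_i^k=\xi_k(1,-1)^\tr$, with $\xi_0=1$ and $2\xi_{k+1}=\xi_k-\xi_{(k-B)_+}$. Consequently, for large $|z|$,
\[
\sum_{k\ge0}\xi_kz^{-k}=\frac z{z-1}\Big(1-\frac2{2z-1+z^{-B}}\Big).
\]
Every root of $z^B(2z-1)=-1$ is a pole of this function, and so satisfies $|z|\le\limsup_k|\xi_k|^{1/k}$.

Near zero, write $\log(2\exp\zeta-1)=2\zeta+g(\zeta)$ with $g(\zeta)=O(|\zeta|^2)$. For large $B$, the map $\zeta\mapsto(\mathrm i\pi-g(\zeta))/(B+2)$ sends the disc $|\zeta|\le4/B$ into itself. By Brouwer's theorem, it has a fixed point $\zeta$. Then $z=\exp\zeta$ is a root, and $\operatorname{Re}\zeta=-\operatorname{Re}g(\zeta)/(B+2)=O(B^{-3})$.
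\end{proof}

\section{Conclusions}\label{sec:concl}

With a diagonal splitting, the asynchronous primal Schur method does not need an $\mathsf H$-matrix. On any SPD problem with semidefinite subdomain matrices, the local condition \eqref{eq:new} gives convergence for all unbiased schedules, with no parameter tuned to the delays. For arbitrary schedules with data at most $T$ steps old, a damping exponential in $T$ is sufficient, and it is necessary in the worst case.

Some questions remain. The factors $1/\lambda$ and $T^3$ in the rate are each optimal, but we have not shown that their product is. A polynomial gap separates the two parts of Theorem~\ref{theo:sharp}. Finally, Corollary~\ref{cor:fem} is a worst-case bound, and we have not checked whether the value $\alpha=1.4$ and the schedules in the elasticity experiments of \cite{GBenMag2022} satisfy our hypotheses.

\begin{thebibliography}{99}

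\bibitem{AndersonSpong1989}
R.~J. Anderson and M.~W. Spong.
\newblock Bilateral control of teleoperators with time delay.
\newblock {\em IEEE Trans. Automat. Control}, 34(5):494--501, 1989.

\bibitem{AvronEtAl2015}
H.~Avron, A.~Druinsky, and A.~Gupta.
\newblock Revisiting asynchronous linear solvers: Provable convergence rate through randomization.
\newblock {\em J. ACM}, 62(6), 2015. arXiv:1304.6475.

\bibitem{BastianelloEtAl2021}
N.~Bastianello, R.~Carli, L.~Schenato, and M.~Todescato.
\newblock Asynchronous distributed optimization over lossy networks via relaxed {ADMM}: Stability and linear convergence.
\newblock {\em IEEE Trans. Automat. Control}, 66(6), 2021. arXiv:1901.09252.

\bibitem{Baudet1978}
G.~M. Baudet.
\newblock Asynchronous iterative methods for multiprocessors.
\newblock {\em J. ACM}, 25(2):226--244, 1978.

\bibitem{BertTsit1989}
D.~P. Bertsekas and J.~N. Tsitsiklis.
\newblock {\em Parallel and Distributed Computation: Numerical Methods}.
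\newblock Prentice-Hall, 1989.

\bibitem{CarsonMa2026}
E.~Carson and Y.~Ma.
\newblock Asynchronous {Jacobi} and randomized {Gauss--Seidel} methods in shared and distributed memory: A unified convergence-rate analysis.
\newblock arXiv:2609.15605, 2026.

\bibitem{ChazMir1969}
D.~Chazan and W.~Miranker.
\newblock Chaotic relaxation.
\newblock {\em Linear Algebra Appl.}, 2(2):199--222, 1969.

\bibitem{ElKerimEtAl2022}
A.~El~Kerim, P.~Gosselet, and F.~Magoul\`es.
\newblock Asynchronous global-local non-invasive coupling for linear elliptic problems.
\newblock arXiv:2211.13073, 2022.

\bibitem{FromEtAl1997}
A.~Frommer, H.~Schwandt, and D.~B. Szyld.
\newblock Asynchronous weighted additive {Schwarz} methods.
\newblock {\em Electron. Trans. Numer. Anal.}, 5:48--61, 1997.

\bibitem{GBenMag2021}
G.~Gbikpi-Benissan and F.~Magoul\`es.
\newblock Asynchronous substructuring method with alternating local and global iterations.
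\newblock {\em J. Comput. Appl. Math.}, 393, 2021.

\bibitem{GBenMag2022}
G.~Gbikpi-Benissan and F.~Magoul\`es.
\newblock Resilient asynchronous primal {Schur} method.
\newblock {\em Appl. Math.}, 67(6):679--704, 2022. arXiv:2312.14715.

\bibitem{GBenMag2023}
G.~Gbikpi-Benissan and F.~Magoul\`es.
\newblock Asynchronous multisplitting-based primal {Schur} method.
\newblock {\em J. Comput. Appl. Math.}, 425, 2023.

\bibitem{Lions1990}
P.-L. Lions.
\newblock On the {Schwarz} alternating method {III}: A variant for nonoverlapping subdomains.
\newblock In {\em Third International Symposium on Domain Decomposition Methods for Partial Differential Equations}, pages 202--223. SIAM, 1990.

\bibitem{MagEtAl2017}
F.~Magoul\`es, D.~B. Szyld, and C.~Venet.
\newblock Asynchronous optimized {Schwarz} methods with and without overlap.
\newblock {\em Numer. Math.}, 137(1):199--227, 2017.

\bibitem{MagVen2018}
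F.~Magoul\`es and C.~Venet.
\newblock Asynchronous iterative sub-structuring methods.
\newblock {\em Math. Comput. Simulation}, 145:34--49, 2018.

\bibitem{MishchenkoEtAl2018}
K.~Mishchenko, F.~Iutzeler, J.~Malick, and M.-R. Amini.
\newblock A delay-tolerant proximal-gradient algorithm for distributed learning.
\newblock In {\em Proceedings of the 35th International Conference on Machine Learning}, PMLR 80, 2018.

\bibitem{TsitEtAl1986}
J.~N. Tsitsiklis, D.~P. Bertsekas, and M.~Athans.
\newblock Distributed asynchronous deterministic and stochastic gradient optimization algorithms.
\newblock {\em IEEE Trans. Automat. Control}, 31(9):803--812, 1986.

\bibitem{WeiYang2008}
F.~Wei and H.~Yang.
\newblock Directed transmission method, a fully asynchronous approach to solve sparse linear systems in parallel.
\newblock arXiv:0810.3783, 2008.

\bibitem{WuEtAl2023}
X.~Wu, C.~Liu, S.~Magn\'usson, and M.~Johansson.
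\newblock Delay-agnostic asynchronous coordinate update algorithm.
\newblock In {\em Proceedings of the 40th International Conference on Machine Learning}, PMLR 202, 2023. arXiv:2305.08535.

\end{thebibliography}

\end{document}
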